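\documentclass{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\TR{\mathrm{TR}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Limits of Quantitative MRI:\\ A Bloch Response Sum Rule for Every Excitation Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magnetic Resonance Fingerprinting allows arbitrary excitation sequences, which raises the question of how informative the best one can be. We prove an exact sum rule for the tangent vectors of the Bloch response manifold. It yields an uncertainty relation: for every pulse sequence and every $k$-space subsampling, adaptive or not, the inverse relative variances of $T_1$ and $T_2$ add up to at most an explicit linear function of the scan time. The leading constant is sharp. For long scans this determines the optimal precision exactly for $T_2$ and for off-resonance, and to within $15\%$ for $T_1$. We also find exactly what steady states can achieve. Transient excitation shortens the scan by a factor between $3.03$ and $4$ for $T_1$, and not at all for $T_2$. When $T_2\ll T_1$, random flip angles of the right variance are optimal for $T_2$ and off-resonance simultaneously, but are nearly blind to $T_1$.
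\end{abstract}

\noindent\textbf{Keywords:} quantitative MRI, Bloch equations, experiment design, Cram\'er--Rao bound, lossless systems.

\section{Introduction}

In \cite{DPVW-short,DPVW-long}, Davies, Puy, Vandergheynst and Wiaux recast Magnetic Resonance Fingerprinting (MRF) \cite{Ma} as compressed sensing. Their description has two stages: (1) a sequence of RF pulses maps the parameters of each voxel (proton density $\rho$, $T_1$, $T_2$ and off-resonance $\delta f$) to a point on the cone of the Bloch response manifold; and (2) random Echo-Planar Imaging (EPI) subsamples $k$-space while preserving the distances between such points. Their theory concerns the second stage. For the first, they assume that the sequence is rich enough, and report that random flip angles appear to be adequate. However, subsampling can at best preserve the distances that the excitation has created. How large can these be, and hence how precise can a scan of a given duration be?

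This question has since been studied by optimizing the Cram\'er--Rao bound numerically. The optimized sequences are structured rather than random \cite{Zhao}, and they outperform the steady-state methods with which they were compared \cite{Asslander,Leitao}. These searches are nonconvex and give no certificate of optimality, as \cite{Asslander} points out. Analytical work has established uniqueness and stability \cite{Dong,Kaltenbacher}, and has maximized the signal per unit time \cite{ErnstAnderson,Lapert}. We are not aware of an earlier sharp bound on the precision of the relaxation times that holds over all sequences.

Here we prove such a bound. With $L$ pulses, repetition time $\TR$, undersampling factor $p$ and noise variance $\sigma^2$, unbiased estimates always obey
\begin{equation}\label{eq:intro}
\frac{T_1^2}{\Var \hat T_1}+\frac{T_2^2}{\Var \hat T_2}\;\le\;\Lambda:=\frac{|\rho|^2}{16\,p\,\sigma^2}\,\frac{T_2}{T_1}\Bigl(L+\frac{4T_1}{\TR}\Bigr),
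\end{equation}
and the constant $1/16$ cannot be lowered. The two relaxation times therefore compete for a single budget. We then determine how steady-state, random and transient sequences spend it.

The proof shows that the Bloch equations and their parameter derivatives are copies of one lossless system, connected in cascade. Energy arguments of this kind go back to Willems \cite{Willems}, and the kernel identity in Section~\ref{sec:random} is of de Branges--Rovnyak type \cite{dBR}. Bounding information through a lossless extension is also familiar in quantum metrology \cite{DKG}, under a different noise model. Proofs not given in the text are in the Appendix.

\section{Lossless excitation}

\subsection{The Bloch response manifold}

We write the magnetization of an isochromat as $m=(x,z)\in\C\times\R$, where $x$ is the transverse part. An \emph{excitation} is any sequence of rotations $Q_t\in SO(3)$, applied at intervals $\TR$. This includes arbitrary flip angles and RF phases, inversion pulses, and precession due to known gradients. With $m_t^-$ and $m_t$ denoting the states before and after pulse $t$, the dynamics are
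\[
m_t=Q_tm_t^-,\qquad m_{t+1}^-=(qx_t,\;Ez_t+1-E),\qquad m_1^-=(0,1),
\]
where $E=e^{-\TR/T_1}$ and $q=e^{-\TR/T_2+2\pi\ii\,\delta f\,\TR}$. The signal is read halfway between pulses, so voxel $v$ contributes $X_{v,t}=\rho\,q^{1/2}x_t$. We let $\rho\in\C\setminus\{0\}$ absorb the receiver phase, and write $\theta=\{T_1,T_2,\delta f\}$.

Put
\[
s=\artanh E,\qquad S=\sech s=\sqrt{1-E^2},\qquad C=\sqrt{1-|q|^2}.
\]
From now on we multiply the state by $e^s$ and keep the same notation. Then $m_1^-=(0,e^s)$, and since $e^s(1-E)=S$, relaxation takes the form
\begin{equation}\label{eq:system}
\begin{pmatrix}z_{t+1}^-\\ \xi_t\end{pmatrix}=\begin{pmatrix}E&S\\ S&-E\end{pmatrix}\begin{pmatrix}z_t\\ f_t\end{pmatrix},
\qquad
\begin{pmatrix}x_{t+1}^-\\ w_t\end{pmatrix}=\begin{pmatrix}q&C\\ C&-\bar q\end{pmatrix}\begin{pmatrix}x_t\\ g_t\end{pmatrix},
\end{equation}
with constant input $(f_t,g_t)=(1,0)$. The second rows define two outputs. The output $\xi_t=Sz_t-E$ is not observed. The output $w_t=Cx_t$ is the normalized Bloch response:
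\begin{equation}\label{eq:a}
X_{v,:}=a\,w,\qquad a=\frac{\rho\,q^{1/2}e^{-s}}{C},\qquad |a|^2=|\rho|^2\,\frac{\tanh(\TR/2T_1)}{2\sinh(\TR/T_2)}.
\end{equation}
Both matrices in \eqref{eq:system} are unitary, and the pulses preserve length. Hence, for any input and any initial state,
\begin{equation}\label{eq:balance}
\|\xi\|^2+\|w\|^2+|m_{L+1}^-|^2=\|f\|^2+\|g\|^2+|m_1^-|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm over $t=1,\dots,L$.

\subsection{A sum rule for the tangent vectors}

All derivatives are taken with the excitation held fixed. A dot denotes $\partial/\partial s$ at fixed $q$. Given a unit complex number $\nu$, a prime denotes the derivative at fixed $s$ in the direction $q'=C^2\nu$. Since $C'=-C\Real(\bar q\nu)$, we may define
\[
D_\nu w:=Cx'-\bar q\nu w=w'-\ii\Imag(\bar q\nu)\,w .
\]
This is the derivative of $w$, up to a change of phase that $\rho$ can absorb. The tangent vectors associated with $T_1$, $T_2$ and $\delta f$ are, respectively,
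\[
u_1=\dot w,\qquad u_2=D_{q/|q|}\,w,\qquad u_3=D_{\ii q/|q|}\,w .
\]
Together with $w$ and $\ii w$, they span over $\R$ the tangent space of the response cone.

\begin{Theorem}[Sum rule]\label{th:sum}
For every excitation, every $L$, every $\theta$ and every unit $\nu$,
\begin{equation}\label{eq:sum}
\|u_1\|^2+\|D_\nu w\|^2+R=L_*:=L+2\coth(\TR/2T_1),
\end{equation}
where $R=\|1+\dot\xi\|^2+\|\xi'\|^2+|m^-_{L+1}|^2+|\dot m^-_{L+1}|^2+|(m^-_{L+1})'|^2\ge0$.
\end{Theorem}

\noindent\emph{Proof.} Differentiating \eqref{eq:system} with $\dot E=S^2$ and $\dot S=-SE$ gives
\[
\dot z^-_{t+1}=E\dot z_t+S\xi_t,\qquad 1+\dot\xi_t=S\dot z_t-E\xi_t,\qquad \dot x^-_{t+1}=q\dot x_t,\qquad \dot w_t=C\dot x_t .
\]
Thus $\dot m$ solves the \emph{same} system, with input $(\xi,0)$, output $(1+\dot\xi,u_1)$ and initial state $(0,e^s)$. Likewise
\[
(z^-_{t+1})'=Ez_t',\qquad \xi_t'=Sz_t',\qquad (x^-_{t+1})'=qx_t'+C\nu w_t .
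\]
Thus $m'$ solves it with input $(0,\nu w)$, output $(\xi',D_\nu w)$ and initial state $0$. Applying \eqref{eq:balance} three times,
\begin{align}
\|\xi\|^2+\|w\|^2+|m^-_{L+1}|^2&=L+e^{2s},\label{eq:b0}\\
\|1+\dot\xi\|^2+\|u_1\|^2+|\dot m^-_{L+1}|^2&=\|\xi\|^2+e^{2s},\label{eq:b1}\\
\|\xi'\|^2+\|D_\nu w\|^2+|(m^-_{L+1})'|^2&=\|w\|^2.\label{eq:b2}
\end{align}
Add these and use $e^{2s}=\coth(\TR/2T_1)$. \hfill$\square$

\medskip
Each pulse supplies one unit of energy, which the excitation divides between $w$ and $\xi$. Sensitivity to $T_2$ or $\delta f$ is paid for with the part that becomes signal. Sensitivity to $T_1$ is paid for with the part that does not. Equation \eqref{eq:b0} alone is the classical limit on signal strength associated with the Ernst angle.

\section{MRF imaging}

\subsection{An uncertainty relation}

As in \cite{DPVW-short}, the data after pulse $t$ are
\[
Y_{:,t}=P(t)FX_{:,t}+\text{noise}.
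\]
Here $F$ is the unitary discrete Fourier transform on $N$ voxels, and $P(t)$ selects $M=N/p$ coefficients. The real and imaginary parts of the noise are independent $\mathcal N(0,\sigma^2)$ variables. An estimator is \emph{locally unbiased} if its mean agrees with its target, to first order in all parameters, at the true parameter value. For a given voxel we write
\[
V_1=\Var(\hat T_1)/T_1^2,\qquad V_2=\Var(\hat T_2)/T_2^2,\qquad V_3=(2\pi T_2)^2\Var(\widehat{\delta f}).
\]

\begin{Theorem}[Uncertainty relation]\label{th:unc}
Let $Q_t$ and $P(t)$ be chosen in any way, possibly at random and in response to earlier data. The rotations may differ between voxels. Let $\Lambda$ be given by \eqref{eq:intro} for a voxel with parameters $(\rho,\theta)$.
\begin{enumerate}
\item[(i)] Locally unbiased estimators satisfy $1/V_1+1/V_k\le\Lambda$ for $k=2,3$, even if all other voxels are known.
\item[(ii)] For every $\tilde\theta$ with the same $\delta f$ and with $\tilde T_1\le T_1$, there is a density $\tilde\rho$ such that replacing $(\rho,\theta)$ by $(\tilde\rho,\tilde\theta)$ changes the law of the data by a Kullback--Leibler divergence of at most
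\[
\tfrac12\Lambda\bigl[\log^2(T_1/\tilde T_1)+\log^2(T_2/\tilde T_2)\bigr].
\]
\end{enumerate}
\end{Theorem}

Part (ii) extends the limit to biased and learned reconstructions. By Pinsker's inequality, none of them can reliably detect, in a single voxel of unknown density, a relative change much smaller than $\Lambda^{-1/2}$.

The model is less restrictive than it may appear. The bound depends on the timing only through the scan time $L\cdot\TR$ and the noise density $\sigma^2\TR$. Irregular pulse spacing and extended readouts are therefore covered by taking $\TR$ to be a fine time raster, with $Q_t=I$ between pulses. Gradient spoiling and slice profiles replace $w$ by an average of responses to different excitations, multiplied by known phases. By convexity, the bound holds for such averages too.

\subsection{Efficiency under random EPI}

To see how much of the budget can be used, we must account for the other parameters being unknown.

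\begin{Definition}
The \emph{rate} $G$ of an excitation at $\theta$ is the limit, when it exists, of $1/L$ times the real Gram matrix of $(w,\ii w,u_1,u_2,u_3)$. If $G$ is invertible, the \emph{efficiency} $J_k$ is the reciprocal of the diagonal entry of $G^{-1}$ belonging to $u_k$. A triple $(J_1,J_2,J_3)$ of nonnegative numbers is \emph{achievable} if, for every $\epsilon>0$, some periodic excitation has efficiencies at least $J_k-\epsilon$.
\end{Definition}

Since $J_k\le\lim\|u_k\|^2/L$, Theorem~\ref{th:sum} shows that every achievable triple satisfies
\begin{equation}\label{eq:outer}
J_1+\max(J_2,J_3)\le1 .
\end{equation}
The next lemma lets us combine excitations, and shows that subsampling costs exactly the factor $p$. Recall that random EPI \cite{DPVW-short} keeps every $p$th line of $k$-space, with an independent uniform offset at each pulse. Put $\kappa(y)=y/\sinh y\le1$, $\kappa_1=\kappa(\TR/T_1)$ and $\kappa_2=\kappa_3=\kappa(\TR/T_2)$.

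\begin{Lemma}\label{lem:share}
(i) Rates do not depend on the initial state. Every periodic excitation has a rate, and every convex combination of rates is a limit of rates of periodic excitations.

(ii) Suppose that a periodic excitation has an invertible rate at every voxel. Then, for almost every random EPI pattern and all large $L$, there are locally unbiased estimators, with all $5N$ real parameters unknown, such that
\[
\lim_{L\to\infty}\frac{1}{LV_k}=\frac{\kappa_k^2|a|^2}{4p\sigma^2}\,J_k .
\]
\end{Lemma}

As $\TR\to0$, the factor $\kappa_k^2|a|^2/4$ tends to $|\rho|^2T_2/(16T_1)$. For long scans with short $\TR$, therefore, $J_k$ is the fraction of $\Lambda$ obtained for parameter $k$.

\subsection{One sequence for many tissues}

The sum rule constrains each tissue separately, whereas MRF applies one sequence to all of them. This leads to a second constraint.

\begin{Theorem}[Range against precision]\label{th:range}
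Fix $\TR$, $q$ and a nonadaptive excitation. Let $I_k(s)=\liminf_L\|u_k\|^2/L$, which bounds $J_k$ from above. Then, for $k=2,3$,
\[
\int_0^\infty I_k(s)\,ds\le\pi,\qquad \int_0^\infty I_1(s)\,ds\le\frac4\pi\max_y\frac{y^2}{\cosh y}<1.36 .
\]
\end{Theorem}

For short $\TR$ we have $ds\approx\frac12\,d\log T_1$. No sequence can therefore keep $J_1$ above about $2.72/\log(T_{\max}/T_{\min})$ throughout a range $T_{\min}\le T_1\le T_{\max}$. By \eqref{eq:ss} below, steady states bring the two integrals arbitrarily close to $2$ and $2/3$, so neither bound can be improved by more than a factor of $2.04$.

\section{Excitation sequences}

\subsection{Steady states}

A \emph{steady-state protocol} divides the scan among finitely many constant excitations $Q_t\equiv Q$, that is, among fixed flip angles and RF phase increments. Its rate is the corresponding convex combination.

\begin{Theorem}[The steady-state region]\label{th:ss}
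For every $\theta$ and $\TR$, a triple is achievable by steady-state protocols if and only if, for some $\varepsilon\in[0,1]$,
\[
J_1\le\varepsilon(1-\varepsilon),\qquad \max(J_2,J_3)\le\varepsilon,\qquad J_2+J_3\le\varepsilon(2-\varepsilon).
\]
\end{Theorem}

Taking $\varepsilon=1$ shows that $J_2=1$ is achievable, and so is $J_3=1$. With Lemma~\ref{lem:share}, this proves that the constant in \eqref{eq:intro} is sharp. For long scans and short $\TR$, the best relative standard deviation of $T_2$ over \emph{all} sequences is thus asymptotically
\[
\frac{4\sigma}{|\rho|}\sqrt{\frac{p\,T_1}{L\,T_2}} .
\]
The optimal steady states encode $T_2$ in the phase of the signal, an effect used in \cite{Wang}. For $T_1$, steady states reach only $J_1=1/4$, at $\varepsilon=1/2$. This recovers the rule of \cite{Deoni} that one should use two flip angles giving $71\%$ of the peak signal.

\subsection{Random flip angles}\label{sec:random}

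Random excitation, introduced to NMR by Ernst \cite{Ernst}, has a stronger optimality property. It produces the longest possible chords between all $T_2$ spectra at once.

\begin{Theorem}[Random flip angles]\label{th:rand}
Let $x^{(1)},\dots,x^{(K)}$ be the transverse states of tissues with a common $T_1$ and $\delta f$, and with $|q|=b_1,\dots,b_K$. Let $c_1,\dots,c_K$ be real.
\begin{enumerate}
\item[(i)] For every excitation,
\[
\Bigl\|\sum_kc_kx^{(k)}\Bigr\|^2\le(L+e^{2s})\sum_{j,k}\frac{c_jc_k}{1-b_jb_k}.
\]
\item[(ii)] Let the pulses be rotations about a fixed transverse axis through independent $\mathcal N(0,2\TR/T_1)$ angles. Almost surely the rate exists, and $I_1\le S^2/C^2$. As $T_1/\TR\to\infty$ with the values of $q$ fixed,
\[
G\to\diag(1,1,0,1,1),\qquad \lim_L\frac1L\Bigl\|\sum_kc_kx^{(k)}\Bigr\|^2\to\sum_{j,k}\frac{c_jc_k}{1-b_jb_k}.
\]
\end{enumerate}
\end{Theorem}

In this limit, random pulses use the whole budget for $T_2$ and for $\delta f$ together, which no steady-state protocol can do. They also need no prior knowledge of either parameter. The price is that $I_1\le S^2/C^2\approx T_2/T_1$ for short $\TR$. The simulations in \cite{DPVW-short} use $\TR=10$\,ms and a standard deviation of $10$ degrees, which is the variance in (ii) for $T_1\approx660$\,ms.

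\subsection{Transient states}

To use the budget for $T_1$, equation \eqref{eq:b1} tells us to produce as little signal as possible. This suggests the null method of Carr and Purcell \cite{CarrPurcell}, repeated without waiting for equilibrium. Let $\mu=0.518790\ldots$ be the positive root of $\mu+\mu^2+\mu^3+\mu^4=1$, and put
\[
\tau=-\log\mu=0.656256\ldots,\qquad \gamma=\tfrac85\,\tau\,(5-8\mu)^2=0.7580\ldots
\]

\begin{Theorem}[Transient excitation]\label{th:trans}
Let $\TR=\tau T_1/n$ for a positive integer $n$.
\begin{enumerate}
\item[(i)] For all $T_2$ and $\delta f$, every pair with $J_1/\gamma+J_2\le1$ is achievable.
\item[(ii)] For fixed $q$, every triple with $J_1/\gamma+\max(J_2,J_3)<1$ is achievable once $n$ is large enough.
\end{enumerate}
\end{Theorem}

The inner region in (ii) differs from the outer region \eqref{eq:outer} only by the factor $\gamma$ in one coordinate.

\subsection{Comparison}

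Table~\ref{tab} collects the consequences. For short $\TR$, each entry is proportional to the scan time needed to reach a given total variance.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Target & Criterion & Best steady state & Achieved & Bound for all sequences\\
\midrule
$T_2$ & $1/J_2$ & $1$ & $1$ & $1$\\
$\delta f$ & $1/J_3$ & $1$ & $1$ & $1$\\
$T_1$ & $1/J_1$ & $4$ & $1/\gamma\approx1.32$ & $1$\\
$T_1,T_2$ & $1/J_1+1/J_2$ & $3+2\sqrt2\approx5.83$ & $(1+\gamma^{-1/2})^2\approx4.62$ & $4$\\
$T_2,\delta f$ & $1/J_2+1/J_3$ & $4$ & $2$ (as $T_2/T_1\to0$) & $2$\\
\bottomrule
\end{tabular}
\caption{Optimal values from Theorem~\ref{th:ss}, Theorem~\ref{th:trans} and \eqref{eq:outer}.}
\label{tab}
\end{table}

The advantage of transient excitation lies between $3.03$ and $4$ for $T_1$, and between $1.26$ and $1.46$ for joint $T_1$ and $T_2$ mapping. For the latter, our explicit design is within $7.5\%$ of the optimal root mean square error. These figures refer to long scans, and to the best steady-state protocol using complex data. Gains over particular steady-state families, such as those computed in \cite{Leitao}, can be larger.

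\section{Conclusions}

We have shown that the geometry of every Bloch response manifold obeys one conservation law. It gives an uncertainty relation for quantitative MRI with a sharp constant, the exact optimum for $T_2$ and for off-resonance, and a precise sense in which random pulses are the best choice for some parameters and a poor choice for $T_1$.

We have not determined the exact optimal efficiency for $T_1$, which lies between $0.758$ and $1$. The achieving designs are tuned to a nominal tissue, as is usual in optimal design, and they ignore limits on RF power. The bounds assume the Bloch model, so exchange and diffusion are not covered. Since the argument uses only that the controls preserve length and that relaxation has a lossless extension, it may adapt to those models as well.

\appendix
\section{Proofs}

\subsection{Theorem~\ref{th:unc}}

Consider three curves through the parameters of voxel $v$. For $k=1$, move $s$ at unit speed with $a$ and $q$ fixed. For $k=2,3$, fix $s$ and take $q'=C^2\nu$ and $a'=-\ii\Imag(\bar q\nu)a$, with $\nu$ as in the definition of $u_k$. By \eqref{eq:a}, the prescribed $a$ is obtained by adjusting $\rho$. The curves do not depend on the excitation, and along curve $k$ the velocity of $X_{v,:}$ is $au_k$. Since $(1-e^{-2y})/(ye^{-y})=2/\kappa(y)$, the quantities $d\log T_1$, $d\log T_2$ and $2\pi T_2\,d(\delta f)$ equal $2/\kappa_k$ along their respective curves.

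The likelihood is a product of Gaussian factors and of factors describing the choice of $Q_t$ and $P(t)$. The latter do not depend on the parameters, so the score is a sum of martingale differences. Each column of $P(t)F$ has squared norm $M/N=1/p$. The Fisher information along curve $k$ is therefore $|a|^2\,\E\|u_k\|^2/(p\sigma^2)$, and the Cram\'er--Rao inequality gives
\[
\frac1{V_k}\le\frac{\kappa_k^2|a|^2}{4p\sigma^2}\,\E\|u_k\|^2 .
\]
Theorem~\ref{th:sum} holds for each realized excitation, so $1/V_1+1/V_k\le|a|^2L_*/(4p\sigma^2)$ for $k=2,3$. By \eqref{eq:a}, with $\sinh y\ge y$ and $\tanh y\le y$,
\begin{equation}\label{eq:aL}
\frac{|a|^2L_*}{4}\le\frac{|\rho|^2T_2}{8\,\TR}\Bigl(L\tanh\frac{\TR}{2T_1}+2\Bigr)\le p\sigma^2\Lambda .
\end{equation}
This proves (i).

For (ii), put $s_2=\artanh|q|$. At fixed $\delta f$, the map $(s,s_2)\mapsto w$ has partial derivatives $u_1$ and $u_2$. On the segment joining $\theta$ to $\tilde\theta$, its Jacobian has squared norm at most $L_*$, because $L_*$ increases with $T_1$. Also $|ds|\le\frac12|d\log T_1|$ and $|ds_2|\le\frac12|d\log T_2|$. Hence, for every excitation,
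\[
\|w(\theta)-w(\tilde\theta)\|^2\le\tfrac14L_*\bigl[\log^2(T_1/\tilde T_1)+\log^2(T_2/\tilde T_2)\bigr].
\]
Choose $\tilde\rho$ so that $a$ is unchanged. By the chain rule, the divergence equals $|a|^2\,\E\|w(\theta)-w(\tilde\theta)\|^2/(2p\sigma^2)$. Now apply \eqref{eq:aL}. \hfill$\square$

\subsection{Lemma~\ref{lem:share}}

With zero input, each step of \eqref{eq:system} contracts the state by the factor $\max(E,|q|)<1$. Hence $m$ is bounded and forgets its initial value geometrically, uniformly over excitations. The same then holds for $\dot m$ and $m'$, whose inputs are outputs of $m$. Changing the initial values within a bounded set thus changes the Gram matrix by $O(1)$, uniformly in $L$. Under a periodic excitation all three states converge to periodic orbits, so the rate exists. Given finitely many excitations with rates, concatenate long initial segments in the desired proportions and repeat the result periodically. Each switch costs $O(1)$, which proves (i).

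For (ii), use at each voxel the parameter basis whose response velocities are $a(w,\ii w,u_1,u_2,u_3)$. For a given sampling pattern, the Fisher matrix entry for a velocity $U$ at voxel $v$ and a velocity $\tilde U$ at voxel $\tilde v$ is
\[
\sigma^{-2}\Real\sum_t\overline{U_t}\,\tilde U_t\,\bigl(F^HP(t)^TP(t)F\bigr)_{v\tilde v}.
\]
The terms are bounded and independent, and $\E\,P(t)^TP(t)=I/p$. By the strong law of large numbers, the Fisher matrix divided by $L$ converges almost surely to the invertible block diagonal matrix with blocks $|a|^2G/(p\sigma^2)$. Least squares in the linearized model is locally unbiased, and its covariance is the inverse Fisher matrix. The $k$th tissue parameter changes only along the basis vector belonging to $u_k$, at the speed $2/\kappa_k$ found above. The formula follows. \hfill$\square$

\subsection{Theorem~\ref{th:range}}

By fading memory we may take $m_1^-=0$ for all $s$. Then $m_t/S$ is a polynomial in $E$ with coefficients in $\C\times\R$. Let $\|\cdot\|_H$ be the Euclidean norm of the coefficient sequence. A pulse preserves this norm. Relaxation replaces the longitudinal polynomial $Z$ by $EZ+1$, and $\|EZ+1\|_H^2=\|Z\|_H^2+1$. It also multiplies the transverse polynomial by $q$, which removes the fraction $C^2$ of its squared norm. Summing over $t$, we obtain polynomials $H_t$ with
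\[
w_t(s)=\sech(s)\,H_t(\tanh s),\qquad \sum_{t\le L}\|H_t\|_H^2\le L .
\]

The function $w_t$ is holomorphic for $|\Imag s|<\pi/2$ and decays exponentially as $|\Real s|\to\infty$. The map $\tanh$ has derivative $\sech^2$, and sends the lines $\Imag s=\pm\pi/4$ onto the two halves of the unit circle. Writing $\hat w_t$ for the unitary Fourier transform in $s$, Parseval's identity and a contour shift give
\[
\pi\|H_t\|_H^2=\frac12\sum_\pm\int_\R|w_t(s\pm\ii\pi/4)|^2\,ds=\int_\R\cosh(\pi y/2)\,|\hat w_t(y)|^2\,dy .
\]
Consequently $\int\|w\|^2ds\le\pi L$, which is an instance of the Fej\'er--Riesz inequality, and
\[
\int\|u_1\|^2ds\le\pi L\max_y\frac{y^2}{\cosh(\pi y/2)}=\frac{4L}{\pi}\max_y\frac{y^2}{\cosh y}.
\]
The last maximum is $1.064\ldots$, attained where $y\tanh y=2$. Finally $\|u_k\|\le\|w\|$ for $k=2,3$ by \eqref{eq:b2}, and Fatou's lemma completes the proof. \hfill$\square$

\subsection{Theorem~\ref{th:ss}}

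Conjugating $Q$ by a rotation about the $z$ axis only multiplies $w$ by a constant phase. By the Euler decomposition, we may therefore assume that $Q$ multiplies $x$ by $e^{-\ii\psi}$ and then rotates through $\alpha\in[0,\pi]$ about the real transverse axis. In the steady state, $|w|^2=1-\xi^2$ by \eqref{eq:b0}. If $\alpha\in\{0,\pi\}$, then $w=0$ for every tissue and the rate is zero.

Otherwise put $r=qe^{-\ii\psi}$ and $\ell=\tan(\alpha/2)$. The fixed point satisfies
\[
x-rx=\ii\ell\,(z+z^-),\qquad z-z^-=-\ell\Imag(x+rx),\qquad z^-=Ez+S .
\]
Let $\Pi=\Real\frac{1+r}{1-r}=C^2/|1-r|^2$. The first two equations give $z=\beta z^-$ with $\beta=(1-\ell^2\Pi)/(1+\ell^2\Pi)$. The third gives $z^-=S/(1-E\beta)$. Hence
\[
\xi=\frac{\beta-E}{1-E\beta}=-\tanh\bigl(s+\tfrac12\log(\ell^2\Pi)\bigr),\qquad \arg w=\frac\pi2-\arg(1-r).
\]
Define the unit complex number
\[
\omega=\frac{r'}{1-r}-\bar q\nu=\nu\,\frac{e^{-\ii\psi}-\bar q}{1-qe^{-\ii\psi}} .
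\]
Then $(\frac12\log\Pi)'=\Real\omega$ and $(\arg w)'-\Imag(\bar q\nu)=\Imag\omega$. Differentiating $|w|^2=1-\xi^2$, we find
\begin{equation}\label{eq:ss}
u_1=\xi w,\qquad D_\nu w=(\xi\Real\omega+\ii\Imag\omega)\,w .
\end{equation}

Replacing $\nu$ by $\ii\nu$ replaces $\omega$ by $\ii\omega$. With $b=|w|^2$, it follows that
\[
|u_1|^2=b(1-b),\qquad |u_2|^2,\,|u_3|^2\le b,\qquad |u_2|^2+|u_3|^2=b(2-b).
\]
Let $\varepsilon$ be the average of $b$ over a protocol. The stated inequalities follow by concavity. They define a closed set, so they hold for every triple achievable by steady states.

Conversely, let $0<\varepsilon<1$ and $\nu=q/|q|$. As $\psi$ varies, $\omega$ takes every value on the unit circle. For each $\psi$, the choice of $\alpha$ gives any $\xi\in(-1,1)$. Divide the scan equally among the four states with $\xi=\pm\sqrt{1-\varepsilon}$ and $\omega=\pm\ii$. By \eqref{eq:ss}, the five tangent vectors are $w$ times $1$, $\ii$, $\xi$, $\omega$ and $\ii\omega\xi$. On averaging over the signs they are orthogonal, and
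\begin{equation}\label{eq:four}
G=\varepsilon\diag(1,\,1,\,1-\varepsilon,\,1,\,1-\varepsilon).
\end{equation}
The same construction with $\nu=\ii q/|q|$ exchanges the last two entries. Mixtures of these two protocols dominate every triple allowed for this $\varepsilon$. The cases $\varepsilon=0,1$ follow by taking limits. \hfill$\square$

\subsection{Theorem~\ref{th:rand}}

(i) The pulses preserve inner products, and the tissues share the same precession angle. By \eqref{eq:system}, the inner product of the states of tissues $j$ and $k$ changes in step $t$ by
\[
1-\xi_t^{(j)}\xi_t^{(k)}-(1-b_jb_k)\Real\bigl(x_t^{(j)}\overline{x_t^{(k)}}\bigr).
\]
Summing over $t$ gives
\[
\Real\langle x^{(j)},x^{(k)}\rangle=\frac{L+e^{2s}-A_{jk}}{1-b_jb_k},
\]
where $A$ is the Gram matrix of the vectors $(\xi^{(k)},m_{L+1}^{(k)-})$. The matrix with entries $A_{jk}/(1-b_jb_k)=\sum_{l\ge0}b_j^lA_{jk}b_k^l$ is positive semidefinite, which proves (i).

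(ii) Take the pulse axis to be the real axis. By contraction, $m$, $\dot m$ and $m'$ have bounded stationary versions, which are functions of the present and past angles. By fading memory and the ergodic theorem, time averages converge almost surely to stationary expectations. In this proof, $\|\cdot\|$ now denotes the stationary root mean square. Equations \eqref{eq:b0}--\eqref{eq:b2} give $\|D_\nu w\|\le\|w\|\le1$ and $\|u_1\|\le\|\xi\|$. Hence $\|x\|\le1/C$, $\|x'\|\le2/C$ and $\|(x^-)'\|\le3/C$.

Write $y_t=\Imag x_t^-$ and $\eta_t=S^{-1}\sin\alpha_t$. Since $Sz_t^-=1+E\xi_{t-1}$, the dynamics read
\begin{align*}
\xi_t&=E\cos\alpha_t\,\xi_{t-1}+(\cos\alpha_t-E)-S^2\eta_ty_t,\\
x_t&=qx_{t-1}+\ii\eta_t+d_t,\qquad d_t=\ii\bigl[E\eta_t\xi_{t-1}+(\cos\alpha_t-1)y_t\bigr].
\end{align*}
The angle $\alpha_t$ is symmetric and independent of $(\xi_{t-1},y_t)$ and their derivatives. Our choice of variance gives
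\[
\E\cos\alpha_t=E,\qquad \Var(\cos\alpha_t)=S^4/2,\qquad \E\eta_t^2=(1+E^2)/2\le1 .
\]
Taking means in the first equation shows that $\E\xi_t=0$. When we square it, the cross terms therefore have mean zero, and
\[
(1-E^2)\|\xi\|^2\le S^4\bigl(\tfrac12+\|y\|^2\bigr)\le S^4\Bigl(\frac12+\frac{|q|^2}{C^2}\Bigr)\le\frac{S^4}{C^2}.
\]
Thus $\|u_1\|\le\|\xi\|\le S/C$. The same calculation for $\xi_t'=E\cos\alpha_t\,\xi_{t-1}'-S^2\eta_ty_t'$ gives $\|\xi'\|\le3S/C$.

Since $\|1-\cos\alpha\|=O(S^2)$, both $\|d\|$ and $\|d'\|$ are $O(S)$, with constants depending on $q$. Solving the second equation, we get
\[
x_t=\ii\sum_{l\ge0}q^l\eta_{t-l}+O(S),\qquad x_t'=\ii\sum_{l\ge0}(q^l)'\eta_{t-l}+O(S)
\]
in root mean square. The $\eta_t$ are uncorrelated, with variance tending to $1$ as $S\to0$. Inner products therefore converge to those of the coefficient sequences in $\ell^2$. For $x^{(j)}$ and $x^{(k)}$ the limit is $1/(1-b_jb_k)$. The sequences for $w$ and $D_\nu w$ have generating functions
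\[
\frac{\ii C}{1-q\zeta}\qquad\text{and}\qquad \nu\,\frac{\zeta-\bar q}{1-q\zeta}\cdot\frac{\ii C}{1-q\zeta}.
\]
The first is a normalized reproducing kernel of the Hardy space at $\zeta=\bar q$. The second is its product with a Blaschke factor vanishing there. They are thus orthonormal over $\C$. Together with $\|u_1\|\to0$, this gives the stated limit of $G$. \hfill$\square$

\subsection{Theorem~\ref{th:trans}}

By Lemma~\ref{lem:share} we may start from $m=\dot m=m'=0$. Repeat the following cycle: wait $4n$ intervals, apply a $180^\circ$ pulse, wait $n$ intervals, and apply a $90^\circ$ pulse. All other $Q_t$ are the identity. Both pulses have transverse axes. The axis of the $90^\circ$ pulse is chosen parallel to the current transverse part of $\dot m$, computed at the nominal $\theta$, and is arbitrary if that part vanishes.

Suppose that a cycle begins with $m=0$ and $\dot z=0$. Until the $90^\circ$ pulse, the longitudinal and transverse components do not interact. Just before that pulse, since $E^n=\mu$ and $\mu^5=2\mu-1$,
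\[
z^-=e^s(1-2E^n+E^{5n})=0,\qquad \dot z^-=e^s\,\frac{S^2}{E}\,n\,(5\mu^5-2\mu)=e^s\,\frac{S^2}{E}\,n\,(8\mu-5).
\]
The pulse leaves $m=0$. By the choice of axis, it resets $\dot z$ to zero and increases $|\dot x|^2$ by $(\dot z^-)^2$. The next cycle thus begins in the same way.

It follows that $w\equiv0$, and so $u_2\equiv u_3\equiv0$ by \eqref{eq:b2}. Each relaxation step lowers $|\dot x|^2$ by exactly $|u_{1,t}|^2$, and $\dot x$ stays bounded. Hence $\|u_1\|^2/L\to\gamma_n:=(\dot z^-)^2/(5n)$. With $h=\tau/n$ we have $S^2/E=2\sinh h$ and $e^{2s}=\coth(h/2)$, so
\[
\gamma_n=\gamma\,\frac{\sinh h\,(1+\cosh h)}{2h}\ge\gamma,\qquad \gamma_n\to\gamma\quad(n\to\infty).
\]
The rate of this excitation is $\diag(0,0,\gamma_n,0,0)$.

Give it a fraction $c\in(0,1)$ of the scan. For (i), give the rest to the protocol \eqref{eq:four}. The combined rate is diagonal and invertible, with $J_1\ge c\gamma$ and $J_2=(1-c)\varepsilon$. Now let $\varepsilon\to1$.

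For (ii), choose $c$ so that $J_1<c\gamma$ and $\max(J_2,J_3)<1-c$, and give the rest to a typical realization of the random excitation in Theorem~\ref{th:rand}. As $n\to\infty$, the combined rate tends to the invertible matrix $\diag(1-c,1-c,c\gamma,1-c,1-c)$. In both cases Lemma~\ref{lem:share}(i) and the continuity of matrix inversion finish the proof. \hfill$\square$

\end{document}
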